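# The surrogate to the Poincaré loss as an information criterion for nonlinear feature learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nouy and Pasco learn a nonlinear feature $g$ of a function $u:\mathbb R^d\to\mathbb R$ by minimizing a quadratic surrogate $\mathcal L_1$ in place of a non-convex Poincaré loss $\mathcal J$. We ask what the surrogate itself measures. For polynomials and log-concave inputs, we show that it determines the mutual information between $u(X)$ and $g(X)$ up to an additive constant. Its minimizer, an eigenvector, is therefore nearly the most informative feature in the class. For independent inputs the information lost is $O(n\log n)$, where $n$ is the sum of the degrees. This order is sharp and does not depend on $d$. The minimizer of $\mathcal J$, in contrast, can lose an unbounded amount of information with $d$ and $n$ fixed. The proof estimates the entropy of a polynomial map by intersecting its complex level sets with random affine spaces.

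## 1 Introduction

Let $X$ be a random vector in $\mathbb R^d$ and let $u:\mathbb R^d\to\mathbb R$. Dimension reduction looks for a map $g:\mathbb R^d\to\mathbb R^m$, with $m<d$, such that $g(X)$ nearly determines $u(X)$. Two standard criteria are the reconstruction error
$$\mathcal E(g)=\min_f\mathbb E|u(X)-f(g(X))|^2$$
and the mutual information $I(u(X);g(X))$, see for example [16]. Both are hard to optimize directly.

Extending the active subspace method [4], Bigoni, Marzouk, Prieur and Zahm [2] proposed to minimize
$$\mathcal J(g)=\mathbb E\,|\Pi^\perp_{\nabla g(X)}\nabla u(X)|^2,$$
where $\Pi^\perp_M$ projects onto the orthogonal complement of the columns of $M$. This loss bounds $\mathcal E$ up to the Poincaré constants of the level sets of $g$, but it is not convex. For $m=1$, Nouy and Pasco [13] replaced it by the quadratic form
$$\mathcal L_1(g)=\mathbb E\big[|\nabla u(X)|^2|\nabla g(X)|^2-\langle\nabla u(X),\nabla g(X)\rangle^2\big].\tag{1}$$
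Under the constraint $\mathbb E|\nabla g(X)|^2=1$, its minimizer $g^*$ in a linear space is a generalized eigenvector.

For polynomial features of degree $\ell+1$ and uniform inputs, they proved that $\mathcal J(g^*)\lesssim(\inf\mathcal J)^{1/(1+2\ell)}$. The later work [14] has exponents of the same kind. Passing from $\mathcal J$ to $\mathcal E$ then requires Poincaré constants that can be infinite. In this analysis the surrogate can only appear as a degraded version of $\mathcal J$.

However, (1) is symmetric in $u$ and $g$, while $\mathcal J$ and $\mathcal E$ are not. This suggests our question. *Does the surrogate measure something in its own right, and is $g^*$ nearly optimal for that quantity?*

Gradients have been used before to bound information quantities, for linear features [1] and for conditioning on coordinates [17]. The closest earlier results concern the laws of polynomial maps $F:\mathbb R^d\to\mathbb R^k$. Indeed, (1) is the value at $F=(u,g)$ of
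$$\Lambda(F)=\mathbb E\det\big(\nabla F(X)^T\nabla F(X)\big).$$
For Gaussian inputs, $F(X)$ has a density if and only if $\Lambda(F)>0$, see [12]. Quantitative anti-concentration was obtained by Carbery, Ricci and Wright [3], by Kane [7], and recently for all log-concave measures by Kosov and Zhukova [8]. Such estimates show that the law of $F(X)$ is spread out. We also need the converse, with exactly the same power of $\Lambda(F)$: a small determinant must force a small entropy.

### Contributions

Throughout, $C$ and $c$ denote positive universal constants, and we make the following assumption.

**Assumption 1.1.** The vector $X$ has a log-concave density, zero mean and identity covariance.

The last two conditions only fix the coordinates in which gradients are computed. For $n\ge1$ we set
$$\Delta_n=\begin{cases}n\log(2n)&\text{if the coordinates of $X$ are independent},\\ n\log(2d)&\text{if $X$ is uniform on a convex body},\\ n\log(2nd)&\text{in general}.\end{cases}$$
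When several cases apply, any of them may be used.

Our main result, Theorem 4.1, states that for non-constant polynomials with $\deg u+\deg g\le n$,
$$I(u(X);g(X))=\frac12\log\frac{\mathbb E|\nabla u(X)|^2\ \mathbb E|\nabla g(X)|^2}{\mathcal L_1(g)}+O(\Delta_n).\tag{2}$$
Hence $g^*$ maximizes the mutual information up to $O(\Delta_n)$. No exponent is lost, and no Poincaré constant appears. We also show the following.

- The order $n\log n$ cannot be improved.
- The guarantee extends, at finite resolution, to functions $u$ that are well approximated by polynomials.
- The exact minimizer of $\mathcal J$ has no such guarantee. It can be arbitrarily worse than $g^*$, both in information and in reconstruction error.
- A number of gradient samples proportional to the dimension of the feature space is enough.

Section 2 collects the tools, and Section 3 estimates the entropy of a polynomial map. Sections 4 and 5 treat one feature and several features. The longer proofs are in the appendices.

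## 2 Entropy and deviation inequalities

### 2.1 Entropy

We write $h$ for differential entropy and $\mathsf H$ for the entropy of a discrete variable. Let $\theta$ have a density on $\mathbb R^k$ or on the torus $\mathbb T^k$. Let $P$ be a smooth map into $\mathbb R^k$ for which each point has at most $B$ regular preimages. When the terms on the right are finite,
$$h(P(\theta))\ge h(\theta)+\mathbb E\log|\det\nabla P(\theta)|-\log B.\tag{3}$$
Indeed, the area formula gives equality when $\log B$ is replaced by $\mathsf H(\theta\mid P(\theta))$.

We bound $B$ by Bézout's theorem: the number of nondegenerate solutions of a square polynomial system is at most the product of the degrees.

### 2.2 Log-concave measures

The next lemma restates results of Nazarov, Sodin and Volberg [11] and Fradelizi [5]. See also [13, Section 3].

**Lemma 2.1.** Let $Y$ have a log-concave density, and let $\mathcal K$ be the interior of its support. Let $Q\ge0$ be continuous on $\mathcal K$ and almost everywhere positive. Assume that for some $q\ge1$,
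$$\sup_JQ\le(8|J|/|A|)^q\sup_AQ\tag{4}$$
for every segment $J\subset\mathcal K$ and every measurable $A\subset J$ of positive length. Then
$$\min\{\log\operatorname{med}Q(Y),\ \mathbb E\log Q(Y)\}\ge\log\mathbb EQ(Y)-Cq\log(2q).$$
If $Q$ is a polynomial of degree at most $q$ and $Y$ is uniform on a convex body of $\mathbb R^d$, then $\log(2q)$ can be replaced by $\log(2d)$.

The dilation inequality of [5, 11], applied to $\{y\in\mathcal K:Q(y)\le a\}$, gives
$$\mathbb P(Q>(8\lambda)^qa)\le\mathbb P(Q>a)^\lambda\qquad(\lambda\ge1).$$
It follows that $\mathbb EQ\le(Cq)^q\operatorname{med}Q$ and $\mathbb P(Q<\varepsilon\operatorname{med}Q)\le C\varepsilon^{1/q}$, which yields the first assertion. In the uniform case one also has $\sup Q\le(Cd)^q\operatorname{med}Q$ by [5]. Nonnegative polynomials of degree at most $q$ satisfy (4) by the Remez inequality.

For a polynomial $p$, let $\|p\|_*$ be the sum of the moduli of its coefficients. This norm is submultiplicative.

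**Lemma 2.2.** Let $p$ be a polynomial on $\mathbb R^d$ of degree at most $n$, with $n\ge1$.

1. It holds $\|p\|_*^2\le(2d)^{Cn}\,\mathbb E\,p(X)^2$.
2. For all $i$, it holds $h(X_i\mid X_{-i})\ge-\log(Cd)$, where $X_{-i}$ denotes the other coordinates.
3. If the coordinates of $X$ are independent, then $\sum_\alpha\mathbb E|\partial^\alpha p(X)/\alpha!|^2\le(2n)^{Cn}\,\mathbb E\,p(X)^2$.

*Proof.* See Appendix A. ∎

## 3 Entropy of polynomial maps

In this section $F:\mathbb R^d\to\mathbb R^k$ is a polynomial map with $\Lambda:=\Lambda(F)>0$, and the degrees of its components have sum at most $n$. Thus $k\le\min(n,d)$, and the product of the degrees is at most $2^n$.

For $S\subset\{1,\dots,d\}$ of size $k$, let $\omega_S$ be the corresponding minor of $\nabla F\in\mathbb R^{d\times k}$. It has degree at most $n-k$, and the Cauchy–Binet formula gives $\Lambda=\sum_S\mathbb E\,\omega_S(X)^2$.

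**Theorem 3.1.** It holds
$$\big|h(F(X))-\tfrac12\log\Lambda\big|\le C\Delta_n.$$

Some dependence on $d$ is necessary without independence. As observed in [8, Example 1.2], the obstruction is $F(x)=|x|^2$ on the isotropic ball. There $\Lambda=4d$, while the variance is at most $4$.

### 3.1 Lower bound

**Proposition 3.2.** It holds $h(F(X))\ge\frac12\log\Lambda-C\Delta_n$. If the coordinates of $X$ are independent and $N$ is an independent standard Gaussian vector, then moreover
$$h(F(X)\mid X+N)\ge\tfrac12\log\Lambda-Cn\log(2n).\tag{5}$$

*Proof.* See Appendix B.1. ∎

The proof restricts $F$ to $k$-dimensional slices and applies (3). With flat slices this is the argument of [3, 8]. To remove the dimension we use slices made of rotations, in the spirit of [7].

### 3.2 Upper bound

A real slice can miss most real level sets of $F$, so its image says little about the law of $F(X)$. Complex level sets cannot be avoided in this way. The following lemma quantifies this, with no dependence on the degree. Averaging a potential over the omitted hyperplanes is a classical idea from value distribution theory, see [10].

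**Lemma 3.3.** Let $\mathcal V\subset\mathbb C^{k+1}$ be the common zero set of $k$ polynomials, with $0\in\mathcal V$. Let $\theta$ be uniform on the unit sphere of $\mathbb C^{k+1}$. For $r>0$, with probability at least $1-ek/r^2$ there exists $b\in\mathcal V$ with $|b|\le r$ and $\theta^Tb=1$.

*Proof.* Put $\mathcal V_r=\mathcal V\cap\{|b|\le r\}$. Let $\Omega$ be a compact set of directions $\theta$ for which there is no such $b$, and assume that it has probability $\beta>0$. The function
$$\psi(b)=-\mathbb E\big[\log|1-\theta^Tb|^2\ \big|\ \theta\in\Omega\big]$$
is pluriharmonic near $\mathcal V_r$, and $\psi(0)=0$.

The set $\mathcal V$ has dimension at least one at each of its points. Each point therefore lies on a non-constant holomorphic disc in $\mathcal V$. Hence for $\varepsilon>0$, the maximum of $\psi+\varepsilon|b|^2$ over $\mathcal V_r$ is attained on $\{|b|=r\}$. Letting $\varepsilon\to0$, we obtain $b$ with $|b|=r$ and $\psi(b)\ge0$.

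For this $b$, the variable $\theta^Tb$ has density $\frac{k}{\pi r^2}(1-|z|^2/r^2)^{k-1}$ on the disc of radius $r$. Thus
$$\mathbb P\big(|1-\theta^Tb|^2\le s\mid\theta\in\Omega\big)\le\frac{ks}{\beta r^2}\qquad(s>0).$$
This gives $0\ge-\psi(b)\ge\log(\beta r^2/k)-1$, so $\beta\le ek/r^2$. Inner regularity concludes the proof. ∎

The next lemma bounds the set of real values taken on a complex ball.

**Lemma 3.4.** Let $P:\mathbb C^k\to\mathbb C^k$ be a polynomial map whose degrees have product at most $B$. Then
$$\operatorname{vol}_k\big(P(\{|a|\le r\})\cap\mathbb R^k\big)\le B\,(4r)^k\sup_{|a|\le r}|\det\nabla P(a)|.$$

*Proof.* The critical values of $P$ lie in a proper complex algebraic set, which meets $\mathbb R^k$ in a null set. Let
$$\Gamma=\{a:|a|\le r,\ \operatorname{Im}P(a)=0,\ \det\nabla P(a)\ne0\}.$$
This is the part inside the ball of a real $k$-dimensional manifold, on which $P$ is a local diffeomorphism into $\mathbb R^k$. The volume is therefore at most
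$$\int_\Gamma|dP_1\wedge\dots\wedge dP_k|=\int_\Gamma|\det\nabla P|\,|da_1\wedge\dots\wedge da_k|.$$
The last form expands into $2^k$ forms $d\xi_1\wedge\dots\wedge d\xi_k$ with coefficients of modulus one, where $\xi_j\in\{\operatorname{Re}a_j,\operatorname{Im}a_j\}$.

By the area formula, $\int_\Gamma|d\xi_1\wedge\dots\wedge d\xi_k|$ is the integral over $t\in[-r,r]^k$ of the number of regular preimages of $t$ under $\xi|_\Gamma$. These preimages are nondegenerate solutions of the real system $\operatorname{Im}P=0$, $\xi=t$. There are at most $B$ of them. ∎

Let $W$ be a random complex $d\times(k+1)$ matrix with columns $W_0,\dots,W_k$, independent of $X$. Assume that $WU$ has the law of $W$ for every unitary matrix $U$. Define
$$O=(X+W_0,W_1,\dots,W_k),\qquad P(a)=F\Big(X+W_0+\sum_{j=1}^ka_jW_j\Big),\qquad M=\|\det\nabla P\|_*.$$
Both $P$ and $M$ are functions of the noisy observation $O$.

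**Proposition 3.5.** It holds $h(F(X)\mid O)\le\mathbb E\log(M+\sqrt\Lambda)+Cn\log(2k)$.

*Proof.* Let $\mathcal V=\{b:F(X+Wb)=F(X)\}$. Replacing $W$ by $WU$, with $U$ Haar distributed, preserves the law of $(X,W)$ and replaces $\mathcal V$ by $U^{-1}\mathcal V$. By Lemma 3.3, with probability at least $1-ek/r^2$ the set $\mathcal V$ contains a point $(1,a)$ with $|a|\le r$. At this point $P(a)=F(X)$.

Put $\mathcal A_j=P(\{|a|\le2^j\})\cap\mathbb R^k$, and let $J$ be the least $j\ge0$ such that $F(X)\in\mathcal A_j$. Then $\mathbb P(J>j)\le ek4^{-j}$, so $\mathbb EJ\le C\log(2k)$.

Since $\det\nabla P$ has degree at most $n-k$, Lemma 3.4 gives
$$\operatorname{vol}_k\mathcal A_j\le v_j:=8^n2^{jn}(M+\sqrt\Lambda).$$
The function $f=\sum_j2^{-j-1}v_j^{-1}\mathbf 1_{\mathcal A_j}$ depends only on $O$ and has integral at most one. By Gibbs' inequality,
$$h(F(X)\mid O)\le-\mathbb E\log f(F(X))\le\mathbb E\big[(J+1)\log2+\log v_J\big],$$
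and the result follows. ∎

It remains to remove the conditioning. A noise of variance $d$ does this at the cost of a factor $\log d$. For independent coordinates, a noise whose size does not depend on $d$ is enough, by the following strong data processing inequality.

**Lemma 3.6.** There is a universal $\tau>0$ with the following property. Assume that the coordinates of $X$ are independent, and let $V=X+N$ as in (5). Let $L_1,\dots,L_d$ be independent vectors with density proportional to $e^{-|y|/\tau}$ on $\mathbb C^{k+1}$, independent of $(X,N)$. Put $V_i'=V_ie_0+L_i$, where $e_0$ is the first basis vector. Then
$$I(F(X);V')\le\tfrac12I(F(X);V).$$

*Proof.* See Appendix B.2. ∎

*Proof of Theorem 3.1.* Write $z=F(X)$. Its entropy is finite, by Proposition 3.2 and the finiteness of its variance. Only the upper bound remains. Let $Z=(W_1,\dots,W_k)$, and let $Z_S$ be its submatrix with rows in $S$. By Cauchy–Binet,
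$$\det\nabla P(a)=\sum_S\omega_S(X+\zeta)\det Z_S,\qquad\zeta=W_0+Za.\tag{6}$$

*General and uniform inputs.* Let the real and imaginary parts of all entries of $W$ be independent $\mathcal N(0,d)$ variables. Then
$$I(z;O)\le I(X;X+\operatorname{Re}W_0)\le\tfrac d2\log(1+1/d)\le\tfrac12.$$
Put $T=1+\sum_{i,j}|O_{ij}|$, so that $\mathbb ET\le Cd^3$. By (6) and Lemma 2.2(1),
$$M\le T^n\sum_S\|\omega_S\|_*\le T^n(2d)^{Cn}\sqrt\Lambda.$$
Proposition 3.5 and Jensen's inequality now give $h(z)\le\frac12\log\Lambda+Cn\log(2d)$.

*Independent coordinates.* Let the rows of $W$ be $w_i=\gamma_i+L_i$, where the $\gamma_i$ are independent standard Gaussian vectors in $\mathbb C^{k+1}=\mathbb R^{2k+2}$. Since $|L_i|$ has a Gamma distribution with shape $2k+2$, it holds $\|w_i\|_{L^{2n}}\le Cn$.

Fix $a$ with $|a_1|=\dots=|a_k|=1$, and expand (6) as
$$\det\nabla P(a)=\sum_{S,\alpha}\frac{\partial^\alpha\omega_S(X)}{\alpha!}\,\zeta^\alpha\det Z_S.$$
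The term $(S,\alpha)$ is homogeneous of degree $\beta_i=\alpha_i+\mathbf 1_{i\in S}$ in $w_i$, and $|\beta|\le n$. Multiplying one row by a phase preserves the law of $W$. Terms with different $\beta$ are therefore orthogonal given $X$.

At most $2^n$ terms share the same $\beta$. By Hadamard's inequality, $|\zeta^\alpha\det Z_S|\le(k+1)^{n/2}\prod_i|w_i|^{\beta_i}$. With Lemma 2.2(3) we obtain
$$\mathbb E|\det\nabla P(a)|^2\le(2n)^{Cn}\Lambda.$$
The polynomial $\det\nabla P$ has at most $2^n$ coefficients. Averaging over $a$ and using Parseval's identity gives $\mathbb EM^2\le(2n)^{Cn}\Lambda$. By Proposition 3.5,
$$h(z\mid O)\le\tfrac12\log\Lambda+Cn\log(2n).\tag{7}$$

Take $N_i=\operatorname{Re}\gamma_{i,0}$. Then $O$ is obtained from $V'$ by adding independent noise, so Lemma 3.6 gives
$$h(z)-h(z\mid O)\le\tfrac12\big(h(z)-h(z\mid V)\big).$$
Equivalently, $h(z)\le2h(z\mid O)-h(z\mid V)$. Inserting (5) and (7) finishes the proof. ∎

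## 4 The case of a single feature

Fix a $K$-dimensional space of polynomials of degree at most $\ell+1$ that contains no nonzero constant. Let $\mathcal G_1$ be the set of its elements with $\mathbb E|\nabla g(X)|^2=1$. Let $g^*$ minimize $\mathcal L_1$ over $\mathcal G_1$. This is the eigenvector computed in [13, Section 4.2]. We abbreviate $I(u(X);g(X))$ to $I(u;g)$, and do the same for entropies.

### 4.1 Near-optimality

**Theorem 4.1.** Let $u$ be a non-constant polynomial and let $n=\deg u+\ell+1$. For $g\in\mathcal G_1$, the information $I(u;g)$ is infinite if $\mathcal L_1(g)=0$. Otherwise,
$$\big|h(u\mid g)-\tfrac12\log\mathcal L_1(g)\big|\le C\Delta_n\tag{8}$$
and (2) holds. Consequently,
$$I(u;g^*)\ge\sup_{g\in\mathcal G_1}I(u;g)-C\Delta_n.\tag{9}$$

*Proof.* It holds $\Lambda(g)=1$ and $\Lambda(u,g)=\mathcal L_1(g)$. If the latter vanishes, the joint law is singular by Sard's theorem. Both marginals have densities, so the information is infinite. Otherwise, apply Theorem 3.1 to $u$, $g$ and $(u,g)$. ∎

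The bound is useful when the available information exceeds $C\Delta_n$, that is, when a good feature exists. Its dependence on the degree is optimal, even for linear features.

**Proposition 4.2.** For independent coordinates, the order $n\log n$ in (9) cannot be improved.

*Proof.* Let $X$ be standard Gaussian in $\mathbb R^2$ and take linear features. For even $q$, let
$$u(x)=x_1^q+Ax_2,\qquad A^2=\tfrac12q^2\,\mathbb EX_1^{2q-2}.$$
Then $\mathbb E\nabla u\nabla u^T=\operatorname{diag}(2A^2,A^2)$, so $g^*=\pm x_1$. It holds $h(u\mid x_1)=h(X_2)+\log A$. Since $\mathbb E\log|X_1|<0$, the change of variables formula gives $h(u\mid x_2)\le h(X_1)+\log q$. Hence
$$I(u;x_2)-I(u;g^*)\ge\log(A/q)\sim\tfrac12q\log q.\qquad∎$$

The same feature is nearly optimal at every resolution. For $\sigma>0$, let $u_\sigma=\lfloor u(X)/\sigma\rfloor$. The quantity $\mathsf H(u_\sigma\mid g)$ is the information still needed to specify $u(X)$ to accuracy $\sigma$ once the feature is known. In this form the result does not require $u$ to be a polynomial.

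**Proposition 4.3.** Let $u\in\mathcal C^1$ and $\sigma>0$. Assume that a polynomial $p$ of degree at most $q$, with $q\ge1$, satisfies $\mathbb E|u-p|\le\sigma$ and $\mathbb E|\nabla u-\nabla p|^4\le\sigma^4$. Let $n=q+\ell+1$. Then for all $g\in\mathcal G_1$,
$$\Big|\mathsf H(u_\sigma\mid g)-\tfrac12\log\big(1+\mathcal L_1(g)/\sigma^2\big)\Big|\le C\Delta_n.$$
In particular, $g^*$ maximizes $I(u_\sigma;g)$ over $\mathcal G_1$ up to $C\Delta_n$.

*Proof.* See Appendix C.1. ∎

For example, let $X$ be uniform on a convex body, and let $u$ admit polynomial approximations with $\mathcal C^1$ error at most $r^{-q}$ for some $r>1$. For $\sigma\le1$, the information lost is then at most
$$C\Big(\ell+1+\frac{\log(1/\sigma)}{\log r}\Big)\log(2d).$$

We can also compare $g^*$ directly with the best reconstruction error.

**Corollary 4.4.** Under the assumptions of Theorem 4.1, it holds $\mathcal L_1(g)\le e^{C\Delta_n}\mathcal E(g)$ for all $g\in\mathcal G_1$. Moreover, for every $\sigma>0$ with $\sigma^2\ge\inf_{\mathcal G_1}\mathcal E$,
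$$\mathsf H(u_\sigma\mid g^*)\le C\Delta_n.$$

*Proof.* Combine (8) with $h(u\mid g)\le\frac12\log(2\pi e\,\mathcal E(g))$. Then apply Proposition 4.3 with $p=u$. ∎

The smallest eigenvalue of the surrogate thus gives a lower bound on the error of every feature in the class. The residual entropy in the second assertion cannot be dropped. If $u=x_1$, then a multiple of $x_1^2$ minimizes $\mathcal L_1$ but does not determine the sign of $u$.

### 4.2 Comparison with the Poincaré loss

One might expect the exact minimizer of $\mathcal J$ to do at least as well as $g^*$. This is false.

**Proposition 4.5.** Let $X$ be uniform on $[-\sqrt3,\sqrt3]^2$, and take as features all polynomials of degree at most two without constant term. For small $t>0$, let
$$\phi=x_1^2+t^3x_2,\qquad u=\tfrac12\phi^2+t\phi+t^4x_1.$$
Every $g\in\mathcal G_1$ with $\mathcal J(g)\le2\inf_{\mathcal G_1}\mathcal J$ satisfies
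$$I(u;g)\le6\log(1/t)+C,\qquad\mathcal E(g)\ge ct^6,$$
whereas
$$I(u;g^*)\ge7\log(1/t)-C,\qquad\mathcal E(g^*)\le Ct^8.$$

*Proof.* See Appendix C.2. ∎

The loss $\mathcal J$ differs from $\mathcal L_1$ by the weight $|\nabla g|^{-2}$. In this example the weight is very large on a strip whose probability is of order $t^3$. The minimizer of $\mathcal J$ aligns the gradients on that strip, at the expense of the rest of the domain.

### 4.3 Minimizing the empirical surrogate

Let $\widehat{\mathcal L}_1$ be the Monte Carlo estimate of (1) from $N_s$ independent samples, and let $\hat g$ minimize it over $\mathcal G_1$.

**Proposition 4.6.** Under the assumptions of Theorem 4.1, let $\delta\in(0,1)$ and $N_s\ge C(K+\log(1/\delta))$. With probability at least $1-\delta$,
$$I(u;\hat g)\ge\sup_{g\in\mathcal G_1}I(u;g)-C\Delta_n-\tfrac12\log(1/\delta).$$

*Proof.* We use the standard small-ball argument. Let $Q_g$ be the integrand in (1), which has degree at most $2n$. By Lemma 2.1, with $\eta=e^{-C\Delta_n}$, each set $\{x:Q_g(x)\ge\eta\mathcal L_1(g)\}$ has probability at least $1/2$.

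For fixed $x$, membership in this set is one quadratic inequality in the $K$ coefficients of $g$. The family therefore has VC dimension at most $CK$, see [6]. By uniform convergence, with probability at least $1-\delta/2$ each of these sets contains a quarter of the sample. On that event, $\widehat{\mathcal L}_1\ge\frac\eta4\mathcal L_1$ on $\mathcal G_1$.

By Markov's inequality, $\widehat{\mathcal L}_1(g^*)\le2\mathcal L_1(g^*)/\delta$ with probability at least $1-\delta/2$. Hence $\mathcal L_1(\hat g)\le8\mathcal L_1(g^*)/(\eta\delta)$, and Theorem 4.1 applies. ∎

## 5 The case of multiple features

For a polynomial map $g:\mathbb R^d\to\mathbb R^m$ with $\Lambda(g)>0$, Theorem 3.1 singles out the surrogate $\mathcal L(g)=\Lambda(u,g)/\Lambda(g)$.

Let $g_{-j}$ denote the features other than $g_j$. As in [13, Section 5], put $v=\Pi^\perp_{\nabla g_{-j}}\nabla u$ and $w=\Pi^\perp_{\nabla g_{-j}}\nabla g_j$. With $D=\det(\nabla g_{-j}^T\nabla g_{-j})$, Gram–Schmidt orthogonalization gives
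$$\mathcal L(g)=\frac{\mathbb E\big[D\,(|v|^2|w|^2-\langle v,w\rangle^2)\big]}{\mathbb E\big[D\,|w|^2\big]}.\tag{10}$$
The numerator is the surrogate $\mathcal L_{m,j}$ of [13] with the additional weight $D$.

Both terms of (10) are quadratic in $g_j$, and the numerator vanishes on the kernel of the denominator. Minimizing over $g_j$ is therefore a generalized eigenvalue problem on a complement of that kernel.

**Proposition 5.1.** Let $u$ be a non-constant polynomial, let all features belong to the space fixed in Section 4, and let $n=\deg u+m(\ell+1)$. If $\mathcal L(g)>0$, then
$$\big|h(u\mid g)-\tfrac12\log\mathcal L(g)\big|\le C\Delta_n,$$
and otherwise $I(u;g)=+\infty$. For fixed $g_{-j}$, a minimizer of (10) maximizes $I(u;g)$ up to $C\Delta_n$ among all choices of $g_j$ with $\Lambda(g)>0$.

*Proof.* Apply Theorem 3.1 to $g$ and $(u,g)$, as in the proof of Theorem 4.1. ∎

The corresponding result in [13] has the exponent $1/(1+2\ell m)$. It also involves a lower bound on the Gram determinant over the whole class, which is left uncontrolled there. Proposition 5.1 needs no such bound. Like that result, it concerns one greedy step, and we make no claim about the global optimality of the greedy sequence.

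## 6 Conclusion and perspectives

For polynomials of log-concave inputs, the surrogate is equivalent to the conditional entropy power $e^{2h(u\mid g)}$, up to a factor $e^{C\Delta_n}$. Its minimizer is thus nearly optimal for a criterion defined without gradients, and the minimizer of $\mathcal J$ need not be.

Two questions remain. First, we have not optimized the universal constants, and usable values would turn (2) into a numerical estimate of mutual information. Second, the Euclidean ball shows that Theorem 3.1 cannot be dimension-free for all log-concave inputs. It would be interesting to find a quadratic form, adapted to the input law, for which it is.

## Appendix A. Proof of Lemma 2.2

We use the following facts from [9, Section 5]. An isotropic log-concave density $\rho$ satisfies $\rho(y)\ge e^{-Cd}\sup\rho$ for $|y|\le1/9$. In dimension one, $\sup\rho\le1$ and $\mathbb P(|X|>t)\le e^{1-t}$.

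For $|y|\le1/9$ and $0\le s\le1/2$, log-concavity then gives $\rho((1-s)x+sy)\ge e^{-Cds}\rho(x)$. The density $\rho_{s,y}$ of $(1-s)X+sy$ therefore satisfies
$$\rho_{s,y}\le e^{Cds}\rho.\tag{11}$$

**Part 1.** By (11), the polynomial $s\mapsto\mathbb E\,p((1-s)X+sy)$ is bounded by $C\|p\|_{L^2}$ on $[0,1/(2d)]$. The Remez inequality at $s=1$ gives $|p(y)|\le C(8d)^n\|p\|_{L^2}$.

This bound holds on the cube $[-a,a]^d$ with $a=1/(9\sqrt d)$. Expand $p$ in the tensor Chebyshev basis of that cube. There are at most $(d+1)^n$ terms, and each coefficient is at most $2^n$ times the supremum of $|p|$ on the cube. Each basis polynomial has $\|\cdot\|_*\le(3/a)^n$. This proves the claim.

**Part 2.** By (11), $\|\rho_{s,y}-\rho\|_1\le2(e^{Cds}-1)$. Comparing $y=0$ with $y=e_i/9$ and rescaling, we obtain $\|\rho(\cdot-te_i)-\rho\|_1\le Cdt$ for small $t>0$.

Every integrable $f\ge0$ on $\mathbb R$ satisfies $\|f(\cdot-t)-f\|_1\ge\int_a^{a+t}f$ for all $a$. Letting $t\to0$, Fatou's lemma gives
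$$\int\operatorname*{ess\,sup}_{x_i}\rho(x)\,dx_{-i}\le Cd.$$
The left side is the expected supremum of the conditional density of $X_i$. Jensen's inequality concludes.

**Part 3.** The sum equals $\mathbb E|p(X+\xi)|^2$, where the $\xi_i$ are independent and uniform on the complex unit circle. Let $\pi_{i,j}$ be the orthonormal polynomials of $X_i$. For $j\ge1$, the variable $\pi_{i,j}(X_i+\xi_i)$ has mean zero. Its $L^2$ norm is at most $(Cj)^j$, by Part 1 in dimension one and the tail bound.

Expand $p$ in the tensor basis. After evaluation at $X+\xi$, terms whose multi-indices have different supports remain orthogonal. At most $2^n$ multi-indices of degree at most $n$ share a support, and the claim follows by Cauchy–Schwarz. ∎

## Appendix B. Proofs for Section 3

### B.1 Proof of Proposition 3.2

**General and uniform inputs.** Choose $S$ with $\mathbb E\omega_S^2\ge d^{-k}\Lambda$. Conditioning on $X_{S^c}$ and applying (3) gives
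$$h(F(X))\ge h(X_S\mid X_{S^c})+\mathbb E\log|\omega_S(X)|-n\log2.$$
The first term is at least $-k\log(Cd)$, by the chain rule and Lemma 2.2(2). Lemma 2.1 bounds the second.

**Independent coordinates.** It suffices to prove (5), since conditioning reduces entropy.

*Step 1: reduction to boxes.* Let $e^{-\varphi_i}$ be the density of $X_i$. Put $V_i=X_i+N_i$ and $T_i=\varphi_i(X_i)+N_i^2/2+\epsilon_i$, where the $\epsilon_i$ are independent standard exponential variables. The triple $(X_i,V_i,T_i)$ has the log-concave density
$$(2\pi)^{-1/2}e^{-y}\,\mathbf 1\{y\ge\varphi_i(x)+(v-x)^2/2\}.$$
Given $(V_i,T_i)$, the variable $X_i$ is uniform on an interval $[a_i,b_i]$. By convexity of the support, $a_i$ is convex and $b_i$ is concave in $(V_i,T_i)$. Hence
$$t_i=\sqrt{(X_i-a_i)(b_i-X_i)}$$
is a nonnegative concave function of the triple. Moreover,
$$1+\mathbb E\log t_i=\mathbb E\log(b_i-a_i)=h(X_i,V_i,T_i)-h(V_i,T_i)\ge-C.\tag{12}$$
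Indeed, the first entropy equals $h(X_i)+h(N_i)+1\ge0$. The second is bounded above because $V_i$ has variance $2$, while $T_i\ge0$ has mean $h(X_i)+3/2\le3$.

*Step 2: slicing by tori.* Take independent uniform points $p_i,\xi_{i1},\dots,\xi_{ik}$ on the sphere $S^2$, for $1\le i\le d$, and an independent uniform $\theta\in\mathbb T^k$. Let $R_{ij}$ be the rotation with axis $\xi_{ij}$ and angle $\theta_j$. Put $\tilde p_i=R_{i1}\cdots R_{ik}p_i$.

A coordinate of a uniform point on $S^2$ is uniform on $[-1,1]$. Given $(V,T)$, we may therefore realize $X$ as
$$X_i=\tfrac12(a_i+b_i)+\tfrac12(b_i-a_i)\langle e_3,\tilde p_i\rangle.$$
It holds $\partial_{\theta_j}\tilde p_i=\tilde\xi_{ij}\times\tilde p_i$, where $\tilde\xi_{ij}=R_{i1}\cdots R_{i,j-1}\xi_{ij}$. By rotation invariance, all the $\tilde\xi_{ij}$ and $\tilde p_i$ are again independent and uniform. Thus
$$\partial_{\theta_j}X_i=t_iU_{ij},$$
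where the $U_{ij}$ are independent, uniform on $[-1,1]$, and independent of $(X,V,T)$.

Fix all variables except $\theta$. In the unknowns $(\cos\theta_j,\sin\theta_j)$, a preimage under $\theta\mapsto F(X)$ solves $k$ quadratic equations and $k$ equations of degrees at most $k\deg F_j$. There are at most $(2k)^k2^n$ regular preimages. By (3),
$$h(F(X)\mid V)\ge\mathbb E\log|\mathcal D|-Cn\log(2n),\qquad\mathcal D=\sum_S\omega_S(X)\,t_S\det U_S,$$
where $t_S=\prod_{i\in S}t_i$.

Given $(X,V,T)$, the variable $\mathcal D^2$ is a polynomial of degree $2k$ in $U$. Its mean is $k!\,3^{-k}Q$, where $Q=\sum_S\omega_S^2t_S^2$. Lemma 2.1 yields
$$h(F(X)\mid V)\ge\tfrac12\mathbb E\log Q-Cn\log(2n).\tag{13}$$

*Step 3: estimating $Q$.* We check (4) for $Q$, as a function of $(X,V,T)$. Let $A\subset J$ have relative length $\lambda$. Remove from $A$ the points within relative distance $\lambda/4$ of the ends of $J$. The remaining set $A'$ has relative length at least $\lambda/2$.

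By concavity, $t_i\ge\frac\lambda4\bar t_i$ on $A'$, where $\bar t_i=\sup_Jt_i$. The function $\bar Q=\sum_S\omega_S^2\bar t_S^{\,2}$ is a polynomial of degree at most $2(n-k)$. Therefore
$$\sup_JQ\le\sup_J\bar Q\le(8/\lambda)^{2(n-k)}\sup_{A'}\bar Q\le(8/\lambda)^{2n}\sup_AQ.$$
By Lemma 2.1, $\mathbb E\log Q\ge\log\mathbb EQ-Cn\log(2n)$.

Finally, for each nonzero minor, Jensen's inequality, Lemma 2.1 and (12) give
$$\mathbb E[\omega_S^2t_S^2]\ge\exp\big(\mathbb E\log\omega_S^2-Ck\big)\ge(2n)^{-Cn}\,\mathbb E\omega_S^2.$$
Thus $\mathbb EQ\ge(2n)^{-Cn}\Lambda$, and (13) proves (5). ∎

### B.2 Proof of Lemma 3.6

Let $\nu$ be the law of $V_i$. It satisfies $\mathbb E|V_i|\le2$ and $\mathbb P(|V_i|>t)\le Ce^{-t/2}$. Let $\kappa$ be the density of $L_i$. For a law $\mu$ on $\mathbb R$, let $\mu'$ be the law with density $\int\kappa(y-ve_0)\,d\mu(v)$. We first show that for large $\tau$,
$$\operatorname{KL}(\mu'\|\nu')\le\tfrac12\operatorname{KL}(\mu\|\nu).\tag{14}$$

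Assume that the right side is finite. The logarithms of the densities of $\mu'$ and $\nu'$ are $1/\tau$-Lipschitz. Hence $f=\log(d\mu'/d\nu')$ and $\psi(v)=\mathbb Ef(ve_0+L_i)$ are $2/\tau$-Lipschitz.

Put $\delta=\operatorname{KL}(\nu'\|\mu')=-\int\psi\,d\nu$. Since $f_+\le(e^f-1)_+$, Pinsker's inequality gives $\int|f|\,d\nu'\le\delta+\sqrt{2\delta}$. By Jensen's inequality, $\kappa(\cdot-ve_0)$ is at most $e^{(|v|+2)/\tau}$ times the density of $\nu'$. Using $|\nabla\kappa|\le\kappa/\tau$, we obtain
$$|\psi'(v)|\le\tau^{-1}\min\big\{2,\ (\delta+\sqrt{2\delta})e^{(|v|+2)/\tau}\big\}\le3\tau^{-1}\sqrt\delta\,e^{(|v|+2)/\tau}.$$

Let $\tilde V_i$ be an independent copy of $V_i$. Put $Y=\psi(V_i)-\psi(\tilde V_i)$ and $T=|V_i|+|\tilde V_i|$. By Jensen's inequality and symmetry,
$$e^{2\delta}\int e^{2\psi}d\nu\le\mathbb E\cosh(2Y)\le1+2\,\mathbb E\big[Y^2e^{2|Y|}\big]\le1+\frac{18\delta}{\tau^2}\,\mathbb E\big[T^2e^{(6T+4)/\tau}\big].$$
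For a large universal $\tau$, the right side is at most $1+2\delta$. Thus $\int e^{2\psi}d\nu\le1$. The variational formula for relative entropy then gives
$$2\operatorname{KL}(\mu'\|\nu')=\int2\psi\,d\mu\le\operatorname{KL}(\mu\|\nu),$$
which is (14).

The tensorization is standard, see [15]. Applying (14) to conditional laws gives $I(A;V_i')\le\frac12I(A;V_i)$ whenever $L_i$ is independent of $(A,V_i)$. With $z=F(X)$, the independence of the coordinates yields
$$I(z;V')=\sum_iI(z,V'_{<i};V_i')\le\frac12\sum_iI(z,V'_{<i};V_i)\le\frac12\sum_iI(z,V_{<i};V_i)=\frac12I(z;V).\qquad∎$$

## Appendix C. Proofs for Section 4

### C.1 Proof of Proposition 4.3

Assume first that $u=p$. Let $U$ be uniform on $[-\frac12,\frac12]$ and independent of $X$. The vector $(X,\sqrt{12}\,U)$ satisfies Assumption 1.1, in the same case of the definition of $\Delta_n$. In these variables,
$$\Lambda(p/\sigma+U,\,g)=\mathcal L_1(g)/\sigma^2+\tfrac1{12}.$$
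Theorem 3.1 gives
$$h(p/\sigma+U\mid g)=\tfrac12\log\big(1+\mathcal L_1(g)/\sigma^2\big)+O(\Delta_n).$$

For a real variable $Y$ independent of $U$, the density of $Y+U$ at $y+\frac12$ is $\mathbb P(y\le Y<y+1)$. It follows that
$$h(Y+U)=\int_0^1\mathsf H(\lfloor Y-s\rfloor)\,ds.$$
This differs from $\mathsf H(\lfloor Y\rfloor)$ by at most $\log2$, because $\lfloor Y\rfloor-\lfloor Y-s\rfloor\in\{0,1\}$. Applying this conditionally on $g(X)$ proves the claim for $p$.

For general $u$, the integer $u_\sigma-p_\sigma$ has mean absolute value at most $2$. Hence
$$|\mathsf H(u_\sigma\mid g)-\mathsf H(p_\sigma\mid g)|\le\mathsf H(u_\sigma-p_\sigma)\le C.$$
Also, $\sqrt{\mathcal L_1(g)}=\|\nabla u\wedge\nabla g\|_{L^2}$ changes by at most $\sigma\|\nabla g\|_{L^4}$ when $u$ is replaced by $p$. By Lemma 2.1 and Jensen's inequality,
$$\log\mathbb E|\nabla g|^4\le2\,\mathbb E\log|\nabla g|^2+C\Delta_n\le C\Delta_n.$$
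Thus $\log(1+\mathcal L_1(g)/\sigma^2)$ changes by at most $C\Delta_n$. ∎

### C.2 Proof of Proposition 4.5

Write $\{u,g\}=\partial_1u\,\partial_2g-\partial_2u\,\partial_1g$. Then
$$\mathcal L_1(g)=\mathbb E\{u,g\}^2,\qquad\mathcal J(g)=\mathbb E\big[\{u,g\}^2/|\nabla g|^2\big].$$
Every $g\in\mathcal G_1$ can be written $g=\alpha\phi+\beta x_1+r$, with $|\alpha|\le C$ and $r\in\operatorname{span}\{x_2,x_1x_2,x_2^2\}$. A direct computation gives
$$\{u,g\}=\alpha t^7+(\phi+t)\big(-t^3\beta+2x_1\partial_2r-t^3\partial_1r\big)+t^4\partial_2r.\tag{15}$$

Consider $\{u,g\}-\alpha t^7$ as a linear function of $(\beta',r)$, where $\beta'=t^3\beta$. As $t\to0$, it converges to the injective map $(\beta',r)\mapsto-\beta'x_1^2+2x_1^3\partial_2r$. For small $t$ we deduce
$$t^3|\beta|+\|r\|_*\le C\big(\sqrt{\mathcal L_1(g)}+t^7\big).\tag{16}$$
Put $f(z)=z^2/2+tz$, so that $u=f(\phi)+t^4x_1$.

**The minimizer of the surrogate.** Testing with a multiple of $\phi$ gives $\mathcal L_1(g^*)\le Ct^{14}$. By (16), $g^*=\alpha\phi+O(t^4)$ coefficientwise, and the normalization forces $|\alpha|\ge c$. Thus $u=f(g^*/\alpha)+O(t^4)$, and $\mathcal E(g^*)\le Ct^8$.

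**Near-minimizers of the Poincaré loss.** For $g_0=\phi+t^3x_1$, it holds $\{u,g_0\}=-t^6\phi$ and $|\phi|\le C|\nabla g_0|$. Since $\mathcal J$ is invariant under scaling, $\inf\mathcal J\le Ct^{12}$.

Let $\mathcal J(g)\le2\inf\mathcal J$. As $|\nabla g|\le C$ on the square, $\mathcal L_1(g)\le Ct^{12}$. Then (16) gives $|\beta|\le Ct^3$, $\|r\|_*\le Ct^6$ and $|\alpha|\ge c$.

On the strip $|x_1|\le t^3$, it follows that $|\nabla g|\le Ct^3$. By (15), on the same strip,
$$\{u,g\}=\alpha t^7-\beta t^4+O(t^9).$$
The contribution of the strip to $\mathcal J(g)$ is at most $Ct^{12}$. This forces $|\alpha t^7-\beta t^4|\le Ct^{15/2}$, that is,
$$\beta/\alpha=t^3\big(1+O(\sqrt t)\big).$$
By (16) again, $\mathcal L_1(g)\ge ct^{12}$. Also,
$$u=f(g/\alpha)-t^3x_1^3+O(t^{7/2}).$$

For fixed $x_2$, the feature $g$ is a quadratic in $x_1$, symmetric about a point $s=O(t^3)$. Suppose that $|X_1-s|\in[\frac12,1]$, an event of probability at least $c$. Given $(g(X),X_2)$, the two values $s\pm|X_1-s|$ are then equally likely. Hence $\mathbb E\operatorname{Var}(X_1^3\mid g(X))\ge c$, and so $\mathcal E(g)\ge ct^6$.

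Finally, $c\le\mathbb E|\nabla u|^2\le C$. The two bounds on the information follow from (2) with $n=6$. ∎

## References

1. R. Baptista, Y. Marzouk, O. Zahm. Gradient-based data and parameter dimension reduction for Bayesian models: an information theoretic perspective. arXiv:2207.08670.
2. D. Bigoni, Y. Marzouk, C. Prieur, O. Zahm. Nonlinear dimension reduction for surrogate modeling using gradient information. *Inf. Inference* 11 (2022).
3. A. Carbery, F. Ricci, J. Wright. Maximal functions and singular integrals associated to polynomial mappings of $\mathbb R^n$. *Rev. Mat. Iberoam.* 19 (2003).
4. P. Constantine, E. Dow, Q. Wang. Active subspace methods in theory and practice. *SIAM J. Sci. Comput.* 36 (2014).
5. M. Fradelizi. Concentration inequalities for $s$-concave measures of dilations of Borel sets and applications. *Electron. J. Probab.* 14 (2009).
6. P. Goldberg, M. Jerrum. Bounding the Vapnik–Chervonenkis dimension of concept classes parameterized by real numbers. *Mach. Learn.* 18 (1995).
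7. D. Kane. A structure theorem for poorly anticoncentrated polynomials of Gaussians and applications to the study of polynomial threshold functions. *Ann. Probab.* 45 (2017).
8. E. Kosov, A. Zhukova. Nondegeneracy and regularity of polynomial pushforwards. arXiv:2608.01516.
9. L. Lovász, S. Vempala. The geometry of logconcave functions and sampling algorithms. *Random Structures Algorithms* 30 (2007).
10. R. Molzon, B. Shiffman, N. Sibony. Average growth estimates for hyperplane sections of entire analytic sets. *Math. Ann.* 257 (1981).
11. F. Nazarov, M. Sodin, A. Volberg. The geometric Kannan–Lovász–Simonovits lemma, dimension-free estimates for the distribution of the values of polynomials, and the distribution of the zeros of random analytic functions. *St. Petersburg Math. J.* 14 (2003).
12. I. Nourdin, D. Nualart, G. Poly. Absolute continuity and convergence of densities for random vectors on Wiener chaos. *Electron. J. Probab.* 18 (2013).
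13. A. Nouy, A. Pasco. Surrogate to Poincaré inequalities on manifolds for dimension reduction in nonlinear feature spaces. arXiv:2505.01807.
14. A. Pasco, A. Nouy. Gradient-based collective and structured nonlinear dimension reduction with quadratic surrogates. arXiv:2602.01143.
15. M. Raginsky. Strong data processing inequalities and $\Phi$-Sobolev inequalities for discrete channels. *IEEE Trans. Inform. Theory* 62 (2016).
16. T. Sharpee, N. Rust, W. Bialek. Analyzing neural responses to natural signals: maximally informative dimensions. *Neural Comput.* 16 (2004).
17. J. Yang. Derivative based global sensitivity analysis and its entropic link. arXiv:2310.00551.
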